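\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}

\title{Dimension-Free Convergence of Asynchronous Inertial Iterations in Maximum Norms with an Application to Value Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Asynchronous Sequential Inertial (ASI) algorithm of Heaton and Censor adds an inertial term to the classical asynchronous Krasnosel'ski\u{\i}--Mann update. We determine the worst-case effect of this term for an operator that is nonexpansive in a block maximum norm. In our model, every block moves at every step with a common step size and uses an out-of-date copy of the whole iterate. The delays are at most $\tau$ and vary arbitrarily between blocks and steps. If a fixed point exists and $\lambda\le\tau^\tau/(\tau+1)^{\tau+1}$, we prove that the inertial update with step size $\lambda$ has residual $O((\lambda k)^{-1/2})$ in every dimension. If the inertial term is multiplied by $\beta\in[0,1]$, then the worst-case residual, relative to the initial distance from a fixed point, is $(1+\lambda k)^{-1/2}+(1-\beta)\lambda\tau$ up to absolute constants. The second term can persist for a time exponential in the dimension. Among all $\lambda>0$ and all real $\beta$, convergence is uniform in the dimension exactly when $\beta=1$ and $\lambda$ obeys the bound above. For the inertial update we also treat operators without fixed points and, with delay-dependent step sizes, unbounded delays. An application to average-reward value iteration is given.
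\end{abstract}

\section{Introduction}

This paper concerns the asynchronous computation of fixed points of operators that are nonexpansive in a maximum norm. Such operators arise in undiscounted dynamic programming, stochastic games, network flows and agreement problems \cite{BT,Puterman,TBT}. The number of coordinates in these problems is often enormous, so a useful convergence rate should not depend on it.

Heaton and Censor \cite{HC} studied the update $x^{k+1}=x^k-\lambda(\hat x^k-T\hat x^k)$, where $\hat x^k$ is an out-of-date iterate. They split it into the classical update $(1-\lambda)x^k+\lambda T\hat x^k$ and an \emph{inertial term} $\lambda(x^k-\hat x^k)$. They suggested that this term accelerates convergence and supported the suggestion with an experiment. We show that, in maximum norms and with a constant step size, the term decides whether there is a dimension-free rate at all.

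\medskip\noindent{\bf Related Works.}
The ASI algorithm converges weakly in Hilbert space, for finite families of nonexpansive operators with a common fixed point, when the step sizes lie in a compact subset of $(0,1/(2\tau+1))$ \cite{HC}. It descends from ARock \cite{HY,PXYY}, and the analyses in these papers use the inner product. The update without inertia was studied by Elsner, Koltracht and Neumann \cite{EKN} for paracontractions. For nonexpansive operators in the maximum norm, its asymptotic convergence in $\R^m$ is due to Tseng, Bertsekas and Tsitsiklis \cite{BT,TBT}, in a model in which each node knows its own current coordinate. Feyzmahdavian and Johansson \cite{FJ} give explicit asynchronous rates in block maximum norms, under a contraction hypothesis. Averaging over time-varying graphs can be exponentially slow \cite{OT}.

Much more is known without delays. In any normed space, the residual norms of the Krasnosel'ski\u{\i}--Mann (KM) iteration tend to the minimal displacement of the operator \cite{BRS,Ishikawa}. If a fixed point exists, then the rate is $O(k^{-1/2})$ in every dimension, by the work of Baillon and Bruck \cite{BB} and Cominetti, Soto and Vaisman \cite{CSV}. Bravo and Cominetti \cite{BC} showed that the constant of \cite{CSV} is sharp. Lee and Ryu \cite{LR} give synchronous rates for average-reward value iteration. One can regard delays as errors in an inexact KM iteration \cite{BCP}, but for a fixed step size these errors are not known in advance to vanish. We know of no earlier dimension-free rate in the maximum norm for a KM iteration with a fixed step size and time-varying delays.

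\medskip\noindent{\bf Our Contribution.}
We consider one nonexpansive operator $T$ on a finite product of normed spaces with the maximum norm. All blocks move at each step with a common step size. Each block uses one earlier iterate, whose age may be chosen by an adversary. We multiply the inertial term by a parameter $\beta$, so that $\beta=1$ gives the ASI update and $\beta=0$ the classical one. For a constant step size $\lambda$, delays at most $\tau\ge1$, and
\begin{equation}\label{eq:Lambda}
\Lambda_\tau:=\frac{\tau^\tau}{(\tau+1)^{\tau+1}}\in\Big[\frac1{e(\tau+1)},\frac1{2(\tau+1)}\Big],
\end{equation}
the results are as follows.
\begin{enumerate}
\item If $\beta=1$ and $\lambda\le\Lambda_\tau$, then for every point $z$, fixed or not,
\[
\|x^k-Tx^k\|\le\|z-Tz\|+\frac{12\,\|x^0-z\|}{\sqrt{1+\lambda k}}
\]
(Theorem \ref{thm:main}). The case of one block covers every normed space.
\item If $\beta\in[0,1]$ and $\lambda\le\Lambda_\tau$, then the worst residual over all dimensions, starting within distance one of a fixed point, has the exact order $(1+\lambda k)^{-1/2}+(1-\beta)\lambda\tau$ (Theorem \ref{thm:law}). Thus a small accuracy $\varepsilon$ costs $\Theta(\tau\varepsilon^{-2})$ steps with the inertial term. Without it the cost is $\Theta(\tau\varepsilon^{-3})$ when $\lambda\le\Lambda_\tau$ is tuned to $\varepsilon$, and it can be exponential in the dimension when $\lambda$ is fixed.
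\item No pair $(\lambda,\beta)\in(0,\infty)\times\R$ outside item 1 has a worst residual that tends to zero (Theorem \ref{thm:class}).
\end{enumerate}

The proofs borrow several ideas. The number $\Lambda_\tau$ is the classical oscillation threshold for delay difference equations \cite{GL}. Rewriting a multistep recursion with negative coefficients as a convex combination is a technique from numerical differential equations \cite{HRS}. Recursive estimates of the distances between iterates through transport of their weights come from \cite{BC,CSV}, and the concave barrier is modeled on the method of Ishii and Lions \cite{IL}. The new ingredient is the identity \eqref{eq:age}: with the inertial term, the mean age of the information in each block does not depend on the delays.

\medskip\noindent{\bf Outline.}
Sections \ref{sec:frame} and \ref{sec:alg} describe the problem and the algorithm. Section \ref{sec:analysis} proves the upper bounds and Section \ref{sec:lower} the lower bounds. Section \ref{sec:mdp} treats value iteration, Section \ref{sec:impl} discusses implementation, and Section \ref{sec:concl} concludes.

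\section{Fixed Point Problem in a Block Maximum Norm Framework}\label{sec:frame}

Let $X_1,\dots,X_m$ be real normed spaces, and give $X:=X_1\times\dots\times X_m$ the norm $\|x\|:=\max_i\|x_i\|$. Let $T=(T_1,\dots,T_m):X\to X$ be \emph{nonexpansive}, i.e., $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$. Put $S:=\Id-T$, with blocks $S_i$. The task is to make the \emph{residual} $\|Sx\|$ small. The set $\Fix(T)$ of fixed points may be empty.

At step $k\ge0$, block $i$ has a \emph{delay} $d_i(k)\in\{0,\dots,k\}$ and works with the iterate whose index is
\[
h_i(k):=k-d_i(k).
\]
We do not assume that $h_i$ is monotone. For step sizes $\lambda_k>0$ we put
\[
t_{-1}:=-1,\qquad t_0:=0,\qquad t_{k+1}:=t_k+\lambda_k\quad(k\ge0).
\]

\section{The Block ASI Algorithm}\label{sec:alg}

\begin{algo}[Block ASI with inertial parameter $\beta\in\R$]\label{alg}
Choose $x^0\in X$. For each $k\ge0$ and each block $i$, with $h=h_i(k)$, set
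\begin{equation}\label{eq:alg}
x_i^{k+1}:=(1-\lambda_k)x_i^k+\lambda_kT_ix^{h}+\beta\lambda_k\,(x_i^k-x_i^{h}).
\end{equation}
\end{algo}

Every affine combination of $x_i^k$, $x_i^h$ and $T_ix^h$ with a positive coefficient on the last vector has this form. For $\beta=1$ the rule reads $x_i^{k+1}=x_i^k-\lambda_kS_ix^h$. If also $m=1$, it is the algorithm of \cite{HC} for a single operator. Without delays, every $\beta$ gives the KM iteration.

The role of $\beta$ can be seen on the shift $T_ix=x_{i-1}$ with a constant step size $\lambda$ and a constant delay $d$. Substitution shows that a linear profile travels along the indices with speed $\lambda/(1+(1-\beta)\lambda d)$. If $\beta\ne1$, an adversary can therefore make the rear of a wave travel faster than its front, which keeps the wave steep. If $\beta=1$, the speed does not depend on $d$.

For a sequence $u$ in a real vector space, define
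\[
(L_iu)_k:=u_{k+1}-u_k+\lambda_k\big((1-\beta)u_k+\beta u_{h_i(k)}\big).
\]
Then \eqref{eq:alg} says that $(L_ix_i)_k=\lambda_kT_ix^{h_i(k)}$.

\begin{definition}
For $\lambda>0$, $\beta\in\R$ and an integer $\tau\ge1$, the \emph{worst residual} $\cE_k(\lambda,\beta,\tau)$ is the supremum of $\|Sx^k\|$ in Algorithm \ref{alg} with constant step size $\lambda$. The supremum is over all $m$, all nonexpansive $T$ on $(\R^m,\|\cdot\|_\infty)$ with scalar blocks, all $x^0$ within distance one of a fixed point, and all delays at most $\tau$.
\end{definition}

\section{Mathematical Analysis of the Block ASI Algorithm}\label{sec:analysis}

Lemma \ref{lem:pos} shows that each block is a convex combination of $x^0$ and earlier values of $T$. Lemma \ref{lem:weights} describes the weights. Lemmas \ref{lem:crude} and \ref{lem:barrier} bound the distances between iterates, and Theorem \ref{thm:main} follows. Throughout this section, $\beta\in[0,1]$ and the following assumption holds.

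\begin{assumption}\label{ass}
One of the following holds for all $i$ and $k$:
\begin{enumerate}
\item[(a)] $d_i(k)\le\tau$ and $\lambda_k\le\Lambda_\tau$, where $\tau\ge1$ is a fixed integer;
\item[(b)] $\sum_{j=h_i(k)}^{k}\lambda_j\le1/4$.
\end{enumerate}
\end{assumption}

Case (b) allows unbounded delays, e.g., $d_i(k)\le k/2$ with $\lambda_k=1/(4k+4)$. Put $\theta:=(1+1/\tau)^\tau$ in case (a) and $\theta:=2$ in case (b). Let $\ell:=1/\theta$ and $p_k:=\theta\lambda_k$. Then $\ell$, $p_k$ and $t_{k+1}-t_{h_i(k)}$ are all at most $1/2$, and
\begin{equation}\label{eq:theta}
\prod_{j=h_i(k)}^{k-1}(1-p_j)\ge\ell,\qquad (1-p_k)\ell^2\ge\frac18 .
\end{equation}
In case (a) this follows from $p_k\le1/(\tau+1)$ and $(1+1/\tau)^{2\tau+1}\le8$. In case (b) it follows from $\prod(1-p_j)\ge1-\sum p_j$. Finally, put
\[
\omega:=(1-\beta)\sup_{i,k}\,(t_k-t_{h_i(k)})\in[0,1/2].
\]

\begin{lemma}\label{lem:pos}
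Fix a block $i$.
\begin{enumerate}
\item[(i)] If $u$ is a real sequence with $u_0\ge0$ and $(L_iu)_k\ge0$ for $k<N$, then $u_{k+1}\ge(1-p_k)u_k\ge0$ for $k<N$.
\item[(ii)] If $u$ and $w$ are sequences in a real vector space with $(L_iu)_k=\lambda_kw_k$ for all $k$, then $u_k$ is a convex combination of $u_0,w_0,\dots,w_{k-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose the conclusion of (i) holds for all indices below $k$. Then \eqref{eq:theta} gives $u_{h_i(k)}\le\theta u_k$, and so
\[
u_{k+1}\ge u_k-\lambda_k(1-\beta+\beta\theta)u_k\ge(1-p_k)u_k .
\]
In (ii), the recursion expresses $u_k$ as a linear combination of $u_0,w_0,\dots,w_{k-1}$ whose coefficients do not depend on these vectors. The coefficients are nonnegative by (i). They sum to one because $u\equiv w\equiv1$ is a solution.
\end{proof}

Put $y^{-1}:=x^0$ and $y^l:=Tx^l$ for $l\ge0$. Let $\delta_l$ be the unit mass at $t_l\in\R$. For a finite sum $\xi=\sum_lc_l\delta_l$, write $\xi[y_i]:=\sum_lc_ly_i^l$ and $M(\xi):=\sum_lc_lt_l$. On the measures of total mass zero we use the Kantorovich norm
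\[
|\xi|_K:=\int_\R\big|\xi\big((-\infty,s]\big)\big|\,ds\ \ge\ |M(\xi)|.
\]
For probability measures $\pi$ and $\sigma$, evaluating both quantile functions at one uniform random variable gives random variables $A$ and $B$ with these laws and $\E|A-B|=|\pi-\sigma|_K$. We call $(A,B)$ the \emph{coupling} of $\pi$ and $\sigma$.

Fix a block $i$, which we omit from the notation, and define
\[
\pi_0:=\delta_{-1},\qquad (L_i\pi)_k=\lambda_k\delta_{h_i(k)},\qquad \sigma_k:=\pi_k+\frac{\pi_{k+1}-\pi_k}{p_k}.
\]
By Lemma \ref{lem:pos}(ii), $\pi_k$ is a probability measure on $\{t_{-1},\dots,t_{k-1}\}$. By Lemma \ref{lem:pos}(i), applied to the mass at each point, $\sigma_k$ is a probability measure on $\{t_{-1},\dots,t_k\}$. Linearity gives
\begin{equation}\label{eq:rep}
x_i^k=\pi_k[y_i],\qquad x_i^{k+1}=(1-p_k)x_i^k+p_k\,\sigma_k[y_i].
\end{equation}
The weights differ from block to block. The bounds in the next lemma do not.

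\begin{lemma}\label{lem:weights}
Let $0\le a\le k$. Then
\[
|M(\pi_k)-(t_k-1)|\le\omega,\qquad |\pi_k-\pi_a|_K\le t_k-t_a+2\omega .
\]
Moreover, the coupling $(A,B)$ of $\pi_a$ and $\sigma_k$ satisfies
\[
\E|A-B|\le t_k-t_a+\ell+3\omega,\qquad \E\min(A,B)\ge t_a-1-3\omega .
\]
\end{lemma}

\begin{proof}
Let $\bar\pi_k$ and $\bar\sigma_k$ be the measures obtained for $\beta=1$ with the same delays and step sizes. With $h=h_i(k)$, we have $\bar\pi_{k+1}-\bar\pi_k=\lambda_k(\delta_h-\bar\pi_h)$. We claim that
\begin{equation}\label{eq:age}
M(\bar\pi_k)=t_k-1\quad\text{for all }k\ge0 .
\end{equation}
This holds for $k=0$. If it holds up to $k$, then $M(\delta_h-\bar\pi_h)=1$, so $M(\bar\pi_{k+1})=t_k-1+\lambda_k$, as required.

Since $\bar\pi_h$ is supported to the left of $t_h$, we have $|\delta_h-\bar\pi_h|_K=M(\delta_h-\bar\pi_h)=1$. Therefore
\begin{equation}\label{eq:bar}
|\bar\pi_k-\bar\pi_a|_K\le t_k-t_a,\qquad|\bar\sigma_k-\bar\pi_k|_K=\ell,\qquad M(\bar\sigma_k)=t_k-1+\ell .
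\end{equation}
The difference $\xi_k:=\bar\pi_k-\pi_k$ satisfies $\xi_0=0$ and $(L_i\xi)_k=\lambda_kw_k$, where $w_k:=(1-\beta)(\bar\pi_k-\bar\pi_h)$ has norm at most $\omega$. Lemma \ref{lem:pos}(ii) gives $|\xi_k|_K\le\omega$, and then the recursion gives $|\xi_{k+1}-\xi_k|_K\le2\lambda_k\omega$. Hence
\[
|\bar\pi_k-\pi_k|_K\le\omega,\qquad|\bar\sigma_k-\sigma_k|_K\le\omega+2\ell\omega\le2\omega .
\]
Together with \eqref{eq:age} and \eqref{eq:bar}, these bounds give the first three assertions. The fourth then follows from $2\min(A,B)=A+B-|A-B|$.
\end{proof}

For the next two lemmas, fix $z\in X$, put $R:=\|x^0-z\|$ and $\Delta:=\|Sz\|$, and suppose that
\begin{equation}\label{eq:either}
\Delta\,\omega=0 .
\end{equation}

\begin{lemma}\label{lem:crude}
We have $\|x^b-x^a\|\le2R+\Delta(t_b-t_a)$ for $0\le a\le b$. The same bound holds for $\|y^b-y^a\|$ when $-1\le a\le b$.
\end{lemma}

\begin{proof}
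First we show that $\|y^l-z\|\le R+\Delta(t_l+1)$ for $l\ge-1$. This is clear for $l=-1$. If it holds for $l<k$, then \eqref{eq:rep}, Lemma \ref{lem:weights} and \eqref{eq:either} give $\|x^k-z\|\le R+\Delta t_k$. Since $\|y^k-z\|\le\|x^k-z\|+\Delta$, it holds for $l=k$. This proves the assertion for $a=-1$.

For the remaining cases we use induction on $b$. In each block, the coupling of $\pi_a$ and $\pi_b$ involves only indices below $b$. Hence
\[
\|x_i^b-x_i^a\|\le2R+\Delta|\pi_b-\pi_a|_K\le2R+\Delta(t_b-t_a).
\]
Take the maximum over $i$ and use $\|y^b-y^a\|\le\|x^b-x^a\|$.
\end{proof}

Now fix $N\ge0$ and put
\[
\varepsilon_0:=\frac{12}{\sqrt{1+t_N}},\qquad\varepsilon:=\varepsilon_0+216\,\omega,\qquad\eta:=\frac2{1+t_N}=\frac{\varepsilon_0^2}{72}.
\]
Let $\varphi(g):=\varepsilon g-\varepsilon^2g^2/9$ for $0\le g\le9/(2\varepsilon)$, and $\varphi(g):=9/4$ for larger $g$. This function is concave, nondecreasing and $\varepsilon$-Lipschitz, and $\varphi(3/\varepsilon)=2$. Define the barrier
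\[
\Phi(g,s):=\Delta g+R\varphi(g)+R\eta\,(t_N-s).
\]
It is jointly concave, nondecreasing in $g$ and nonincreasing in $s$.

\begin{lemma}\label{lem:barrier}
If $\varepsilon<2$, then $\|x^b-x^a\|\le\Phi(t_b-t_a,t_a)$ for $0\le a\le b\le N$. The same bound holds for $\|y^b-y^a\|$ when $-1\le a\le b\le N$.
\end{lemma}

\begin{proof}
For $a=-1$ the bound follows from Lemma \ref{lem:crude}, since $\eta(t_N+1)=2$. For $a\ge0$, the bound for $y$ follows from the bound for $x$. The case $a=b$ is trivial.

Suppose that both bounds hold for all $b\le k$, where $k<N$. Let $0\le a\le k$, $g:=t_k-t_a$ and $p:=p_k$. If $g\ge3/\varepsilon$, then $\varphi(g+\lambda_k)\ge2$, and Lemma \ref{lem:crude} gives the bound for $b=k+1$. Otherwise $g+\ell\le9/(2\varepsilon)$, so $\varphi$ is quadratic on $[g,g+\ell]$. For each block $i$, \eqref{eq:rep}, the induction hypothesis, Jensen's inequality and Lemma \ref{lem:weights} give
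\begin{align*}
\|x_i^{k+1}-x_i^a\|
&\le(1-p)\|x_i^k-x_i^a\|+p\,\big\|\sigma_k[y_i]-\pi_a[y_i]\big\|\\
&\le(1-p)\Phi(g,t_a)+p\,\E\,\Phi\big(|A-B|,\min(A,B)\big)\\
&\le(1-p)\Phi(g,t_a)+p\,\Phi(g+\ell+3\omega,\ t_a-1-3\omega)\\
&\le(1-p)\Phi(g,t_a)+p\,\Phi(g+\ell,t_a)+pR\big(3\omega\varepsilon+\eta(1+3\omega)\big)\\
&=\Phi(g+p\ell,t_a)-pR\Big[\frac{(1-p)\ell^2\varepsilon^2}{9}-3\omega\varepsilon-\eta(1+3\omega)\Big].
\end{align*}
The fourth line uses \eqref{eq:either}. By \eqref{eq:theta}, the bracket is at least
\[
\frac{\varepsilon^2-216\,\omega\varepsilon-\varepsilon_0^2(1+3\omega)}{72}
=\frac{\omega\varepsilon_0(216-3\varepsilon_0)}{72}\ge0 .
\]
Since $g+p\ell=t_{k+1}-t_a$, taking the maximum over $i$ completes the induction.
\end{proof}

We can now prove the main convergence result.

\begin{theorem}\label{thm:main}
Let $\{x^k\}$ be generated by Algorithm \ref{alg} under Assumption \ref{ass}, and let $N\ge0$.
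\begin{enumerate}
\item[(i)] If $\beta=1$, then for every $z\in X$,
\[
\|Sx^N\|\le\|Sz\|+\frac{12\,\|x^0-z\|}{\sqrt{1+t_N}} .
\]
\item[(ii)] If $\beta\in[0,1]$, then for every $z\in\Fix(T)$,
\[
\|Sx^N\|\le\Big(\frac{12}{\sqrt{1+t_N}}+218\,\omega\Big)\|x^0-z\| .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases \eqref{eq:either} holds, and we must show that $\|Sx^N\|\le\Delta+R(\varepsilon+2\omega)$. By \eqref{eq:rep}, $S_ix^N=\pi_N[y_i]-y_i^N$. A random variable $A$ with law $\pi_N$ satisfies $A<t_N$ and $\E(t_N-A)\le1+\omega$. If $\varepsilon\ge2$, Lemma \ref{lem:crude} gives $\|S_ix^N\|\le\Delta+2R$, which suffices. If $\varepsilon<2$, then $1+\omega\le9/(2\varepsilon)$ and $\eta\le\varepsilon^2/9$. Lemma \ref{lem:barrier} and Jensen's inequality give
\[
\|S_ix^N\|\le\E\,\Phi(t_N-A,A)\le\Phi(1+\omega,\ t_N-1-\omega)\le\Delta+R\varepsilon(1+\omega).
\]
Since $\varepsilon\omega\le2\omega$, the proof is complete.
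\end{proof}

\begin{corollary}\label{cor:conv}
Suppose that Assumption \ref{ass} holds, $\beta=1$ and $\sum_k\lambda_k=\infty$. Then $\|Sx^k\|\to\inf_{z\in X}\|Sz\|$. If $X$ is finite-dimensional and $\Fix(T)\ne\emptyset$, then $\{x^k\}$ converges to a fixed point.
\end{corollary}

\begin{proof}
The first assertion follows from Theorem \ref{thm:main}(i). In the second, the sequence is bounded by Lemma \ref{lem:crude}, so it has a cluster point $z$, and $z\in\Fix(T)$. Fix $a$ and put $\rho_a:=\sup\{\|Sx^l\|:t_l\ge t_a-1/2\}$. For $k\ge a$ and $h=h_i(k)$, we have
\[
x_i^{k+1}-x_i^k+\lambda_kx_i^{\max(h,a)}=\lambda_kw_k,
\]
where $w_k=T_ix^h$ if $h\ge a$ and $w_k=x_i^a-S_ix^h$ otherwise. This recursion starts at $a$ and satisfies Assumption \ref{ass}. Lemma \ref{lem:pos}(ii) and induction give $\|x^k-z\|\le\|x^a-z\|+\rho_a$ for all $k\ge a$. The right-hand side tends to zero along a subsequence of indices $a$.
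\end{proof}

\section{Necessity of the Inertial Term}\label{sec:lower}

In this section the step size $\lambda$ is constant.

\subsection{Reduced Inertia}

The term of order $\omega$ in Theorem \ref{thm:main}(ii) is attained by a permutation of the coordinates.

\begin{proposition}\label{prop:shift}
Let $\lambda\le\Lambda_\tau$, $\beta\in[0,1)$, $\omega:=(1-\beta)\lambda\tau$ and $m\ge160/\omega$. Let $T_ix:=x_{i-1}$ on $\R^m$, with indices modulo $m$. There are $x^0\in\{0,1\}^m$ and delays at most $\tau$ such that
\[
\|Sx^k\|\ge\frac{\omega}{130}\qquad\text{for all }k\le e^{\omega m/32}.
\]
\end{proposition}

\begin{proof}
\emph{Construction.} Recall that $\lambda\le1/4$ and $\lambda\tau\le1/2$. Put
\[
\gamma:=\omega/8\le1/16,\qquad q:=1+\omega/2\le5/4,\qquad P:=mq/4 .
\]
Then $\gamma P\ge\omega m/32\ge5$. Define the phase $\phi_i^k:=\lambda k-qi$ modulo $4P$, represented in $[-2P,2P)$. Let $d_i(k):=\min(k,\tau)$ if $\phi_i^k\in[0,P)$ modulo $2P$, and $d_i(k):=0$ otherwise. Let $x_i^0:=0$ if $\phi_i^0\in[-P,P)$, and $x_i^0:=1$ otherwise. By Lemma \ref{lem:pos}(ii), all iterates lie in $[0,1]^m$.

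Define a $4P$-periodic function $v$ and an increasing sequence $a_k$ by
\[
v(\phi):=\frac{\cosh(\gamma\min(|\phi|,P))}{\cosh(\gamma P-1)}\quad(|\phi|\le2P),\qquad
a_k:=\frac{\lambda\min(k,\tau)}{32}+\frac{\lambda k\,e^{-\gamma P}}{10}.
\]
Then $\log v$ is $\gamma$-Lipschitz, $v$ is $3\gamma$-Lipschitz, and $v(\phi)\ge1$ exactly when $|\phi|\ge P-1/\gamma$. We shall prove that
\begin{equation}\label{eq:super}
x_i^k\le v(\phi_i^k)+a_k\quad\text{for all }i,k .
\end{equation}

\emph{The defect of $v$.} Fix $i$. For a step $l$, write $\phi=\phi_i^l$ and $d=d_i(l)$, and put
\[
D_l:=v(\phi+\lambda)-v(\phi)+\lambda\big[(1-\beta)v(\phi)+\beta v(\phi-\lambda d)-v(\phi+q-\lambda d)\big].
\]
The Lipschitz bound gives $D_l\ge-9\gamma\lambda$. Suppose now that $1-P\le\phi\le P-1/\gamma$. Then all arguments lie in $[-P,P]$, where $v''=\gamma^2v$. Since $\frac12(\lambda+\lambda^2\tau^2+q^2)e^{\gamma q}\le2$, Taylor's formula gives
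\[
D_l\ge\lambda\big((1-\beta)\lambda d-\omega/2\big)v'(\phi)-2\lambda\gamma^2v(\phi).
\]
By the choice of the delays, the first term equals $4\lambda\gamma|v'(\phi)|$, unless $l<\tau$ and $\phi\ge0$. In that case it is smaller by at most $8\lambda\gamma^2\le\lambda/32$. Also $|v'(\phi)|\ge\gamma(v(\phi)-v(0))$ and $4\gamma^2v(0)\le e^{-\gamma P}/10$. Therefore
\begin{equation}\label{eq:defect}
D_l+a_{l+1}-a_l\ge2\lambda\gamma^2v(\phi_i^l)\qquad\text{if }1-P\le\phi_i^l\le P-1/\gamma .
\end{equation}

\emph{Proof of \eqref{eq:super}.} The inequality holds for $k=0$. Suppose it holds for all blocks at all times before $k$. We may assume that $|\phi_i^k|<P-1/\gamma$, since otherwise $v(\phi_i^k)\ge1$. Put $u_l:=v(\phi_i^l)+a_l-x_i^l$. The induction hypothesis for block $i-1$ and the monotonicity of $a_l$ give
\[
(L_iu)_l\ge D_l+a_{l+1}-a_l\qquad(l<k).
\]
Let $s:=\phi_i^k+P\ge1/\gamma$, and let $j\ge0$ be the least integer with $\lambda(k-j)\le s-1$. For $j\le l<k$ we have $\phi_i^l\in[1-P,\phi_i^k]$, and so $v(\phi_i^l)\ge v(-P)e^{-\gamma s}\ge e^{-\gamma s}$. With $c:=2\gamma^2e^{-\gamma s}$, we obtain from \eqref{eq:defect} that
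\[
(L_iu)_l\ge c\lambda\quad(j\le l<k),\qquad (L_iu)_l\ge-9\gamma\lambda\quad(l<j).
\]
If $j=0$, then $u_k\ge0$ by Lemma \ref{lem:pos}(i). Otherwise $\lambda(k-j)\ge s-5/4$. Define $r$ by $r_0=1$, $(L_ir)_l=\lambda$ for $l<j$, and $(L_ir)_l=0$ for $l\ge j$. This sequence equals one up to time $j$ and is nonnegative, so it is nonincreasing. Hence $r_{l+1}\le(1-\lambda)r_l$ for $l\ge j$, and $r_k\le4e^{-s}$. Lemma \ref{lem:pos}(i), applied to $u-c+(c+9\gamma)r$, gives
\[
u_k\ge2\gamma^2e^{-\gamma s}-40\gamma e^{-s}\ge0,
\]
because $\gamma e^{(1-\gamma)s}\ge\gamma e^{1/\gamma-1}\ge20$. This proves \eqref{eq:super}.

\emph{Conclusion.} Let $k\le e^{\omega m/32}$, so that $a_k\le1/8$. If $|\phi|\le P-4/\gamma$, then $v(\phi)\le2e^{-3}<1/8$. Thus $x_i^k\le1/4$ when $\phi_i^k$ is within $P-4/\gamma$ of $0$. The same argument applies to $1-x_i^k$ with all phases shifted by $2P$. It gives $x_i^k\ge3/4$ when $\phi_i^k$ is within $P-4/\gamma$ of $2P$. The phases have spacing $q$, so there are indices of these two kinds at cyclic distance at most $8/\gamma+2\le65/\omega$. Some pair of neighboring coordinates between them differs by at least $\omega/130$.
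\end{proof}

\begin{theorem}\label{thm:law}
Let $\tau\ge1$, $0<\lambda\le\Lambda_\tau$ and $\beta\in[0,1]$. For all $k\ge0$,
\[
\max\Big\{\frac1{3\sqrt{1+\lambda k}},\ \frac{(1-\beta)\lambda\tau}{65}\Big\}
\le\cE_k(\lambda,\beta,\tau)\le\frac{12}{\sqrt{1+\lambda k}}+218\,(1-\beta)\lambda\tau .
\]
For $0<\varepsilon\le1/6$, the least $k$ such that $\cE_k(\lambda,\beta,\tau)\le\varepsilon$ for some $\lambda\le\Lambda_\tau$ is therefore
\[
\Theta\big(\tau\varepsilon^{-2}+(1-\beta)\tau\varepsilon^{-3}\big),
\]
with absolute constants.
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{thm:main}(ii). Every point of $\{0,1\}^m$ is within distance $1/2$ of a fixed point of the shift, so Proposition \ref{prop:shift} and scaling give the second lower bound.

For the first we use the shift without delays, as in \cite{CSV}. Take $m=2k+2$, and let $x^0$ be the indicator of $k+1$ consecutive indices. Then $Sx^k=((1-\lambda)\Id+\lambda T)^kSx^0$, and its norm is the largest atom of the binomial law with parameters $k$ and $\lambda$. By Chebyshev's inequality, this atom is at least $\frac34(4\sqrt{\lambda k}+1)^{-1}\ge\frac16(1+\lambda k)^{-1/2}$. Scaling gives the bound.

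Thus $\cE_k\le\varepsilon$ forces $\lambda k\ge1/(12\varepsilon^2)$ and $(1-\beta)\lambda\tau\le65\varepsilon$. Conversely, $\cE_k\le\varepsilon$ holds if $\lambda k\ge576/\varepsilon^2$ and $(1-\beta)\lambda\tau\le\varepsilon/436$. The last assertion follows from \eqref{eq:Lambda}.
\end{proof}

\subsection{All Other Parameters}

For general $\lambda$ and $\beta$ there is no comparison principle, and we construct exact solutions instead. In the next three lemmas, $0<\lambda<1$.

\begin{definition}
A \emph{persistent orbit} consists of a set $I$, bounded sequences $\{x^k\}_{k\in\Z}$ and $\{y^k\}_{k\in\Z}$ in $\ell_\infty(I)$, and delays $d_i(k)\in\{0,\dots,\tau\}$, such that
\begin{enumerate}
\item[(i)] $(L_ix_i)_k=\lambda y_i^{k-d_i(k)}$ for all $i\in I$ and $k\in\Z$;
\item[(ii)] for all $k,l$ there is $i\in I$ with $|x_i^k-x_i^l|\ge\|y^k-y^l\|$;
\item[(iii)] $\rho:=\inf_k\|x^k-y^k\|>0$.
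\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:orbit}
If a persistent orbit exists, then $\liminf_k\cE_k(\lambda,\beta,\tau)>0$.
\end{lemma}

\begin{proof}
We first give the orbit a beginning. Discard the negative times. Redefine $x^0,\dots,x^{\tau+1}$ and $y^0$ to be zero, and redefine $d_i(k):=\min(k,\tau)$ for $k\le2\tau+1$. Redefine $y^1,\dots,y^{\tau+1}$ by solving (i) for $k=\tau+1,\dots,2\tau+1$. Now (i) holds for all $k\ge0$, and (ii) and (iii) hold for times at least $\tau+2$. Let $C$ bound all $\|y^k\|$. Choose $C'\ge C$ so large that $c^k:=C'(1-\lambda)^k$ satisfies $c^k-c^{k+1}\ge2C$ for $k\le\tau+1$.

Fix $N\ge\tau+2$. Choose a finite set $J\subseteq I$ that contains an index as in (ii) for every pair of times in $[\tau+2,N]$, and an index with $|x_i^N-y_i^N|\ge\rho/2$. For each $i\in J$, the function $(x^k|_J,c^k)\mapsto y_i^k$, $0\le k\le N$, is $1$-Lipschitz in the maximum norm. By McShane's theorem \cite{McShane}, a real $1$-Lipschitz function on a subset of a metric space has a $1$-Lipschitz extension to the whole space. After truncation we obtain $1$-Lipschitz functions $T_i:\R^J\times\R\to[-C,C]$.

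Let the last component of $T$ be zero, and give that block no delay. Then $T$ is nonexpansive, and by Brouwer's theorem it has a fixed point in $[-C,C]^J\times\{0\}$. Algorithm \ref{alg}, started at $(0,C')$, generates $(x^k|_J,c^k)$ up to time $N$. Scaling gives $\cE_N\ge\rho/(2C')$.
\end{proof}

\begin{lemma}\label{lem:beta}
If $\beta\ne1$, then $\cE_k(\lambda,\beta,\tau)\not\to0$.
\end{lemma}

\begin{proof}
Suppose first that $\beta\lambda\le-1$. Take $T=-\Id$ on $\R$, $x^0=1$ and delays $\min(k,1)$, and put $x^{-1}:=1$. The resulting recursion has the characteristic polynomial $z^2-(1-\lambda+\beta\lambda)z+\lambda+\beta\lambda$. This polynomial is nonpositive at $-1$ and positive at $1$, so it has roots $\zeta\le-1$ and $\zeta'\ne1$. Then $x^k-\zeta'x^{k-1}=\zeta^k(1-\zeta')$, so $Sx^k=2x^k\not\to0$.

Now let $\beta\lambda>-1$. Choose a Laurent polynomial $\psi(z)=\sum_n\psi_nz^n$ with only odd powers such that
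\[
\psi_n\ge0,\qquad\psi_1>0,\qquad\psi(1)=1,\qquad\psi'(1)=\frac1\lambda+\frac{1-\beta}2 .
\]
For $d\in\{0,1\}$, define
\[
A_d(z):=z-1+\lambda\big(1-\beta+\beta z^{-d}-z^{-d}\psi(z)\big),\qquad B_d(z):=\frac{A_d(z)}{z-1}.
\]
Since $A_d(1)=0$, each $B_d$ is a Laurent polynomial. Direct computation gives
\begin{equation}\label{eq:signs}
B_d(1)=(1-\beta)\lambda(d-\tfrac12),\qquad B_0(-1)=1-\lambda>0,\qquad B_1(-1)=1+\beta\lambda>0 .
\end{equation}

If some $B_d$ has a zero $\zeta$ on the unit circle, then $\zeta\ne1$, $|\psi(\zeta)|\le1$ and $\psi(\zeta)\ne1$. Let $I$ be the unit circle. The sequences $x_u^k:=\operatorname{Re}(u\zeta^k)$ and $y_u^k:=\operatorname{Re}(u\psi(\zeta)\zeta^k)$, $u\in I$, form a persistent orbit with constant delay $d$.

Otherwise we use a Wiener--Hopf factorization. Grouping the zeros inside and outside the circle gives $B_d(z)=z^{w_d}F_d(1/z)G_d(z)$, where $F_d$ and $G_d$ are real polynomials without zeros in the closed unit disc. The sign of $B_d(1)B_d(-1)$ is $(-1)^{w_d}$, so $w_0\ne w_1$ by \eqref{eq:signs}. Write $\{0,1\}=\{a,b\}$ with $w_a>w_b$, and expand on the unit circle
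\[
H(z):=\frac{z^{-w_b}}{F_a(1/z)G_b(z)}=\sum_{n\in\Z}g(n)z^{-n}.
\]
The sequence $g$ is real, nonzero and summable. The function $B_aH=z^{w_a-w_b}G_a/G_b$ contains only positive powers of $z$. The function $B_bH=F_b(1/z)/F_a(1/z)$ contains only nonpositive powers. Let $(Ug)(n):=g(n+1)$, which corresponds to multiplication by $z$, and let $f(n):=\sum_{j<n}g(j)$. Then $f$ is bounded, $(U-1)f=g$, and
\[
(A_a(U)f)(n)=0\quad(n\ge0),\qquad(A_b(U)f)(n)=0\quad(n<0).
\]
Take $I=\Z$, $x_i^k:=f(k-i)$ and $y_i^k:=\sum_n\psi_nx_{i-n}^k$, with delay $a$ if $k\ge i$ and delay $b$ otherwise. The last display is condition (i). Condition (ii) holds because $y^k-y^l$ is an average of shifts of $x^k-x^l$, which vanishes at infinity. Finally, $\|x^k-y^k\|=\|f-\psi(U)f\|_\infty$ is positive because $(1-\psi)H\ne0$. In both cases Lemma \ref{lem:orbit} applies.
\end{proof}

\begin{lemma}\label{lem:step}
If $\lambda>\Lambda_\tau$, then $\cE_k(\lambda,1,\tau)\not\to0$.
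\end{lemma}

\begin{proof}
Since $\Lambda_\tau=\max_{z>0}(z-1)/z^{\tau+1}$, the polynomial $Q(z):=1-z+\lambda z^{\tau+1}$ has no positive zero. For $T=0$ on $\R$, $x^0=1$ and delays $\min(k,\tau)$, the iterate $x^k$ is the coefficient of $z^{k+\tau}$ in $1/Q$. If $Q$ has a zero in the closed unit disc, these coefficients do not tend to zero and we are done. Otherwise
\[
K(z):=\frac{\lambda z^{\tau+1}}{Q(z)}=\sum_{n\ge0}K_nz^n
\]
has exponentially decaying coefficients, and $K(1)=1$.

Let $b_s(z):=1+z+\dots+z^{s-1}$, and let $\|\cdot\|_1$ be the sum of the absolute values of the coefficients. By Pringsheim's theorem, a power series with nonnegative coefficients and a finite radius of convergence has a singularity on the positive axis. Hence each $Kb_s$ has a negative coefficient. So does
\[
\frac1Q=\frac{1-K}{1-z}=\sum_{n\ge0}\Big(\sum_{j>n}K_j\Big)z^n,
\]
say at $n=n_0$. As $s\to\infty$, the coefficient of $z^{n_0+s}$ in $Kb_s$ tends to this negative number. The coefficients of $Kb_s$ sum to $s$, so there is $\kappa>0$ with $\|Kb_s\|_1\ge s+\kappa$ for all $s\ge1$.

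Let $r\ge s$. The coefficients of $Kb_s$ of degree at least $r$ have absolute sum at most $C\varrho^{r-s}$, for constants $C$ and $\varrho<1$. Therefore $\|Kb_s(1-z^r)\|_1\ge2(s+\kappa)-2C\varrho^{r-s}$, whereas $\|b_s(1-z^r)\|_1=2s$. Since $b_s(1-z^r)=b_r(1-z^s)$, we obtain
\begin{equation}\label{eq:gain}
\|Kb_r(1-z^s)\|_1-\|b_r(1-z^s)\|_1\ge2\kappa-2C\varrho^{|r-s|}\qquad\text{for all }r,s\ge1 .
\end{equation}
Choose an integer $n\ge2C/(\kappa(1-\varrho))$. Then the sum of the right-hand side over $r=1,\dots,n$ is nonnegative for every $s$.

In the space $Y:=\ell_1(\Z)^n$ with the sum norm, put $y^k:=(z^{-k}b_r)_{r\le n}$ and $x^k:=(z^{-k}Kb_r)_{r\le n}$. The identity $QK=\lambda z^{\tau+1}$ gives $x^{k+1}-x^k+\lambda x^{k-\tau}=\lambda y^{k-\tau}$. By \eqref{eq:gain}, $\|x^k-x^l\|\ge\|y^k-y^l\|$. Also $\|x^k-y^k\|$ is a positive constant. Embed $Y$ isometrically in $\ell_\infty(I)$, where $I$ is the dual unit ball. By the Hahn--Banach theorem, each norm is attained at a coordinate. This gives a persistent orbit, and Lemma \ref{lem:orbit} applies.
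\end{proof}

\begin{theorem}\label{thm:class}
Let $\tau\ge1$, $\lambda>0$ and $\beta\in\R$. Then $\cE_k(\lambda,\beta,\tau)\to0$ if and only if $\beta=1$ and $\lambda\le\Lambda_\tau$.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem \ref{thm:main}. If $\lambda\ge1$, then $T=-\Id$ without delays gives $x^k=(1-2\lambda)^kx^0$, so $\cE_k\not\to0$. For $\lambda<1$, necessity follows from Lemmas \ref{lem:beta} and \ref{lem:step}.
\end{proof}

\section{Application to Average-Reward Value Iteration}\label{sec:mdp}

Consider a Markov decision process with states $1,\dots,m$, finitely many actions, rewards $r(i,a)$ and transition probabilities $P(j\mid i,a)$. Its Bellman operator
\[
T_ix:=\max_a\Big\{r(i,a)+\sum_jP(j\mid i,a)\,x_j\Big\}
\]
is nonexpansive in the maximum norm and satisfies $T(x+c\one)=Tx+c\one$. Assume that
\begin{equation}\label{eq:bellman}
Tv=v+g\one\qquad\text{for some }v\in\R^m\text{ and }g\in\R .
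\end{equation}
Then $g$ is the optimal average reward. The assumption holds, e.g., for weakly communicating processes \cite[Chapter 8]{Puterman}. Write $\operatorname{sp}(x):=\max_ix_i-\min_ix_i$. The following bound has the same order in $k$ as the bound for synchronous relaxed value iteration in \cite[Corollary 1]{LR} when the step size is constant. It needs no aperiodicity assumption and no knowledge of $g$.

\begin{theorem}
Suppose that \eqref{eq:bellman} and Assumption \ref{ass} hold, and let $\{x^k\}$ be generated by Algorithm \ref{alg} with $\beta=1$. Then
\[
\|Tx^k-x^k-g\one\|_\infty\le\varepsilon_k:=\frac{6\operatorname{sp}(x^0-v)}{\sqrt{1+t_k}} .
\]
Every policy that attains the maxima in $Tx^k$ has average reward at least $g-\varepsilon_k$ from every state. If $\sum_k\lambda_k=\infty$, then $x^k-t_kg\one$ converges to a vector that solves \eqref{eq:bellman}.
\end{theorem}

\begin{proof}
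The operator $S$ is unchanged by adding multiples of $\one$ to its argument. Since $\beta=1$, it follows that $x^k-t_kg\one$ is generated by Algorithm \ref{alg} for the operator $T-g\one$, with the same delays. Every point of $v+\R\one$ is fixed by this operator, and the distance from $x^0$ to that line is $\operatorname{sp}(x^0-v)/2$. Theorem \ref{thm:main}(i) gives the bound and Corollary \ref{cor:conv} gives the convergence.

If a maximizing policy has reward vector $r'$ and transition matrix $P'$, then $r'+P'x^k-x^k\ge(g-\varepsilon_k)\one$. Multiply by $(P')^j$, average over $0\le j<n$, and let $n\to\infty$. The terms containing $x^k$ telescope, which proves the remaining assertion.
\end{proof}

\section{Block ASI Algorithm Implementation}\label{sec:impl}

For $\beta=1$, a master node stores the iterate $x$ and a buffer $s$, which initially equals $Sx^0$. A processing node copies $x$, computes a block $S_ix$, and returns it whenever it finishes. The result overwrites $s_i$. At every tick of its clock, the master replaces $x$ by $x-\lambda s$. It needs no time stamps and no old iterates. A lost message only leaves an older entry in the buffer. Theorem \ref{thm:main} applies as long as $\lambda\le\Lambda_\tau$ and no entry is based on a copy more than $\tau$ ticks old.

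The analysis uses two features of this scheme. Each copy of $x$ is taken at a single tick, and every block keeps moving while its next output is being computed. We do not claim a worst-case gain over synchronization. Waiting $\tau+1$ ticks for each KM step gives a bound of the same order, and synchronous anchored methods converge faster \cite{LR}. The results identify the constant-coefficient updates \eqref{eq:alg} that keep a dimension-free guarantee when no node waits.

\section{Conclusion}\label{sec:concl}

In the block model studied here, the inertial term of Heaton and Censor makes the mean age of the information in an iterate independent of the delays. Under Assumption \ref{ass}, this yields the rate of the synchronous KM iteration with the same step sizes, up to an absolute constant, in every block maximum norm. With a constant step size, no other multiple of the term gives convergence that is uniform in the dimension. It remains open whether a comparable correction exists when a node reads different blocks at different times and does not know their ages.

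\end{document}
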